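# How Many Stages Does Multi-Task Feature Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage methods for multi-task feature learning alternate between fitting each task on its own data and exchanging short summaries between tasks. Existing analyses show that particular algorithms improve from stage to stage, but not whether the stages are necessary. We determine the smallest error that any method can reach with a given number of stages and a given communication budget, in Gaussian multi-task sparse regression with an arbitrary sharing pattern. Away from critical sample sizes, this error is given by an explicit recursion on sets of features. The constants in the sample sizes, the exponent of the budget and the number of stages are all sharp. Two hierarchies follow. For every $R$, there are problems with $d$ features that a capped-$\ell_1,\ell_1$ algorithm solves with $R$ exchanges and $O(\ln d)$ bits, while every method with $R-1$ exchanges needs more than $d^{0.99}$ bits. Even for two tasks with identically distributed data, the optimal cost of $R$ exchanges can be $d^{0.99/R+o(1)}$ bits.

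## 1 Introduction

Multi-task feature learning fits several sparse models at once, so that a feature found useful in one task becomes cheaper to discover in another. When the data are pooled, sharp sample-size thresholds are known for several convex estimators (Jalali et al., 2010; Wang et al., 2013). Gong, Ye and Zhang (2012) treat features shared by only some of the tasks. They propose the non-convex capped-$\ell_1,\ell_1$ penalty and a multi-stage algorithm, MSMTFL, whose error bound decreases with each stage.

Each stage of MSMTFL splits into one problem per task. The tasks meet only between stages, when they compare sparse coefficient vectors. This suggests a question that upper bounds cannot answer. Are the stages just a way to handle a non-convex objective, or does learning from other tasks require them?

The standard lower bounds for distributed estimation do not depend on the number of rounds (Zhang et al., 2013; Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018). Interactive methods have been separated from non-interactive ones for large-margin learning (Dagan and Feldman, 2020) and structured mean estimation (Acharya et al., 2022). Separations between $R$ and $R-1$ rounds are classical for pointer chasing (Nisan and Wigderson, 1993) and have been transferred to local privacy (Joseph et al., 2020). We know of no such hierarchy for sparse regression, nor of an exact description of what each round adds.

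**Contributions:** We give a recursion that computes, from the coefficients and sample sizes, which features each task can learn after each stage. No protocol can outrun it, even with unlimited computation and knowledge of the coefficient values. Away from critical sample sizes, one algorithm follows it exactly without knowing those values or the sharing pattern. We then derive the two hierarchies. In the first, MSMTFL with a square-root loss uses the fewest possible stages.

**Notations:** We write $\mathbb N_n=\{1,\dots,n\}$ and $L=\ln d$. The Euclidean norm is $\|\cdot\|$, and TV is total variation distance. Limits are taken as $d\to\infty$. A set function $\Phi$ is supermodular if $\Phi(T\cup T')+\Phi(T\cap T')\ge\Phi(T)+\Phi(T')$. For $b\ge0$, the union of its near-maximizers is
$$\mathcal N_b(\Phi)=\bigcup\{T:\Phi(T)\ge\max\Phi-b\}.$$

**Organization:** Section 2 presents the model, the algorithm and the recursion. Section 3 shows that the recursion converges. Section 4 states the main theorem, and Section 5 proves it from three lemmas established in the Appendix. Section 6 gives the two hierarchies, and Section 7 concludes.

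## 2 The Formulation and the Algorithm

### 2.1 Multi-Stage Protocols

Task $i\in\mathbb N_m$ holds $X_i\in\mathbb R^{n_i\times d}$ and
$$\mathbf y_i=X_i\bar{\mathbf w}_i+\boldsymbol\delta_i .$$
All entries of the $X_i$ and $\boldsymbol\delta_i$ are independent $N(0,1)$ variables. The matrix $\bar W=[\bar{\mathbf w}_1,\dots,\bar{\mathbf w}_m]$ has $r$ nonzero rows. We describe it by a matrix $V=(v_{ji})\in\mathbb R^{r\times m}$ and distinct locations $\pi_1,\dots,\pi_r\in\mathbb N_d$, where row $\pi_j$ of $\bar W$ is row $j$ of $V$. The zeros of $V$ give the sharing pattern, which is arbitrary.

In each stage of an **$R$-stage protocol**, all tasks simultaneously post a message. A message depends on the sender's data, the earlier messages and a shared random seed. The protocol uses $B$ bits if each seed allows at most $2^B$ transcripts. Afterwards, task $i$ computes $\hat{\mathbf w}_i$ from its data, the seed and the transcript.

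MSMTFL has this form. Each task minimizes its loss plus $\sum_j\lambda_j|w_{ji}|$ and posts its nonzero coefficients. Initially $\lambda_j=\lambda$. After each stage, $\lambda_j$ is set to $\lambda$ if the $j$-th estimated row has $\ell_1$ norm below $\theta$, and to zero otherwise.

### 2.2 The Shortlisting Algorithm

Let $\mathrm{RSS}_i(S)$ be the residual sum of squares of $\mathbf y_i$ on the columns $S$ of $X_i$, and put
$$G_i(S)=\frac{n_i}2\ln\frac{\|\mathbf y_i\|^2}{\mathrm{RSS}_i(S)}.$$

**Algorithm 1 (Multi-Stage Shortlisting).** The inputs are a bound $r_0\ge r$, a price $p_0$ and a slack $b\ge0$. Start with $A_i^{(0)}=\emptyset$. For $S\subseteq\mathbb N_d$ with $|S|\le r_0$, define
$$\Psi_i^{(\ell)}(S)=G_i(S)+\sum_{k\ne i}G_k\big(S\cap A_k^{(\ell)}\big)-p_0|S|.$$

1. In stage $\ell=1,\dots,R$, task $i$ computes $A_i^{(\ell)}=\mathcal N_b(\Psi_i^{(\ell-1)})$. It posts this set, the corresponding columns of $X_i$, and $\mathbf y_i$.
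2. Finally, task $i$ selects a maximizer of $\Psi_i^{(R)}$ and fits least squares on it.

The score is an extended BIC (Chen and Chen, 2008) that also counts the evidence posted by other tasks. Rounding to finitely many bits is treated in Section 5.

### 2.3 A Deterministic Recursion

The population counterpart of $G_i$ is, for $T\subseteq\mathbb N_r$,
$$I_i(T)=\frac{n_i}2\ln\frac{1+\sum_jv_{ji}^2}{1+\sum_{j\notin T}v_{ji}^2}.$$
Given a price $p$ and a slack $b$, set $D_i^{(0)}=\emptyset$ and
$$
\begin{gathered}
\Phi_i^{(\ell)}(T)=I_i(T)+\sum_{k\ne i}I_k\big(T\cap D_k^{(\ell)}\big)-p|T|,\\
K_i^{(\ell)}=\mathcal N_0\big(\Phi_i^{(\ell)}\big),\qquad D_i^{(\ell+1)}=\mathcal N_b\big(\Phi_i^{(\ell)}\big).
\end{gathered}\tag{1}
$$
With $p\approx\ln d$ and $b\approx\ln B$, the set $K_i^{(\ell)}$ contains the features that task $i$ can locate after $\ell$ stages. The set $D_i^{(\ell)}$ contains those on which it has been able to disclose evidence.

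### 2.4 Discussions

Suppose $r=1$. Task $k$ discloses the feature in the first stage exactly when $I_k(\{1\})\ge p-b$. If no task does, nothing is ever disclosed, however large the pooled sample. If one does, all do in the second stage, and the feature is then located exactly when $\sum_kI_k(\{1\})\ge p$. With several features, locating one lowers the effective noise of every task that uses it, which can start a cascade.

## 3 Monotonicity and Convergence Analysis

A **profile** is a tuple $E=(E_1,\dots,E_m)$ of subsets of $\mathbb N_r$. Write
$$J_E(T)=\sum_kI_k(T\cap E_k),\qquad\Phi_E(T)=J_E(T)-p|T|.$$
Let $E^{i,\ell}$ have $i$-th entry $\mathbb N_r$ and $k$-th entry $D_k^{(\ell)}$ for $k\ne i$. Thus $\Phi_i^{(\ell)}=\Phi_{E^{i,\ell}}$.

**Theorem 1.** *Each $\Phi_E$ is supermodular and is maximized by $\mathcal N_0(\Phi_E)$. Recursion (1) satisfies $D_k^{(\ell)}\subseteq D_i^{(\ell+1)}$ for all $i,k,\ell$, and it is constant from $\ell=2r+1$ on. Its sets can only grow when $p$ decreases.*

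**Proof.** The function $I_k(T)$ is a convex increasing function of $\sum_{j\in T}v_{jk}^2$. Hence $\Phi_E$ is supermodular, and its maximizers are closed under unions. Convexity also shows that enlarging $E$ adds an increasing set function to $\Phi_E$. Lowering $p$ does the same.

Suppose $\Phi$ is supermodular and $\Phi'-\Phi$ is increasing. Let $\Phi(T)\ge\max\Phi-b$, and let $T'$ maximize $\Phi'$. Then
$$\Phi'(T\cup T')-\Phi'(T')\ge\Phi(T\cup T')-\Phi(T')\ge\Phi(T)-\Phi(T\cap T')\ge-b.$$
Thus $\mathcal N_b(\Phi)\subseteq\mathcal N_b(\Phi')$, as in the comparison argument of Topkis (1978). Induction gives monotonicity in $p$.

We prove the inclusion by induction, the case $\ell=0$ being trivial. In $E^{k,\ell-1}$, replace the $k$-th entry by $D_k^{(\ell)}$. The associated function does not increase, and it is unchanged on subsets of $D_k^{(\ell)}$. Its near-maximizers therefore still have union $D_k^{(\ell)}$. By the induction hypothesis, the new profile is contained in $E^{i,\ell}$. Hence $D_k^{(\ell)}\subseteq D_i^{(\ell+1)}$.

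Finally, let $C_\ell=\bigcup_kD_k^{(\ell)}$. Some $\ell\le2r$ has $C_\ell=C_{\ell+2}$. Then $D_i^{(\ell+1)}=D_i^{(\ell+2)}=C_\ell$ for all $i$, which is a fixed point. ∎

## 4 The Optimal Parameter Estimation Error

Fix $\varepsilon\in(0,1)$. All other parameters, including $R$ and $b$, may vary with $d$. The lower bound needs only the first assumption below.

**Assumption 1.** $m=d^{o(1)}$ and $r=d^{o(1)}$.

**Assumption 2.** $m=o(\ln d)$, $\max_in_i=d^{o(1)}$, $r\le r_0=o(\min_in_i)$ and $\max|v_{ji}|\le d$.

**Definition.** A problem is **$\varepsilon$-regular** if the sets $K_i^{(\ell)}$ and $D_i^{(\ell)}$, for all $i$ and $\ell\le R$, are the same at the prices $(1-\varepsilon)L$ and $(1+\varepsilon)L$.

By Theorem 1, these sets change at only finitely many prices. Regularity says that $L$ is not close to one of them.

**Theorem 2.** *Run (1) with price $(1-\varepsilon)L$ and slack $b$, and put*
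$$\mathcal E_i^{(R)}=\sum_{j\notin K_i^{(R)}}v_{ji}^2 .$$

*(a) Let Assumption 1 hold. Draw $\pi_1,\dots,\pi_r$ independently and uniformly from $r$ disjoint blocks of size $\lfloor d/r\rfloor$. Consider any $R$-stage protocol with at most $e^bd^{\varepsilon/4}$ bits, possibly depending on $V$. For each task $i$, with probability tending to one,*
$$\|\hat{\mathbf w}_i-\bar{\mathbf w}_i\|^2\ge(1-o(1))\,\mathcal E_i^{(R)}.$$
*If task $i$ outputs a list of at most $d^{\varepsilon/5}$ features, then with probability tending to one the list contains no $\pi_j$ with $j\notin K_i^{(R)}$.*

*(b) Let Assumption 2 hold, and let the problem be $\varepsilon$-regular. Algorithm 1 with $p_0=(1+\varepsilon/2)L$ can be implemented with $e^bd^{o(1)}$ bits. For every $\pi$, with probability tending to one, each task $i$ selects exactly $\{\pi_j:j\in K_i^{(R)}\}$. Moreover,*
$$\|\hat{\mathbf w}_i-\bar{\mathbf w}_i\|^2=(1+o_P(1))\,\mathcal E_i^{(R)}+O_P(r/n_i).$$

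**Remark 1.** Gong et al. (2012) bound the error of one algorithm by a term that shrinks with the stage plus an oracle term. They assume a sparse eigenvalue condition for each task. For Gaussian designs, Theorem 2 identifies the best possible stage-dependent term. It also covers tasks with far too few samples to find their features alone.

**Remark 2.** There is no restriction on $R$. The fixed point of (1) therefore gives the communication exponent for unlimited interaction, and $2r+1$ stages reach it.

**Remark 3.** For $m=1$, or for $b\ge L$ and $R\ge1$, the recursion reduces to mutual-information conditions of the kind known for centralized data (Jin et al., 2011; Aksoylar et al., 2013; Scarlett and Cevher, 2017). The dependence on $R$ and $b$ is the new content.

## 5 Proof of Theorem 2

For a profile $E$, let $\mathbb P^E$ be the model in which $\pi$ is drawn as in Theorem 2(a) and
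$$\mathbf y_k=\sum_{j\in E_k}v_{jk}\,\mathbf x_{k,\pi_j}+\Big(1+\sum_{j\notin E_k}v_{jk}^2\Big)^{1/2}\boldsymbol\delta_k .$$
Here $\mathbf x_{k,t}$ is column $t$ of $X_k$. Thus the features outside $E_k$ are replaced by noise of equal variance. The true model has every $E_k=\mathbb N_r$. We write $E\cap D=(E_1\cap D,\dots,E_m\cap D)$.

Lemmas 1 and 2 use Assumption 1 and the price $p=(1-\varepsilon)L$.

**Lemma 1.** *Let $D=\mathcal N_b(\Phi_E)$. Let $M$ be a function of the data of all tasks with at most $2^B$ values, where $B\le e^bd^{\varepsilon/4}$. For large $d$, the laws of $(\pi,M)$ under $\mathbb P^E$ and $\mathbb P^{E\cap D}$ are within TV distance $d^{-\varepsilon^2/20}$.*

A short summary therefore retains almost no trace of the features outside $D$, even for a reader who later learns every location. This is what allows the lemma to be applied stage after stage.

**Lemma 2.** *Fix a task $i$ and an $R$-stage protocol with at most $e^bd^{\varepsilon/4}$ bits. The joint law of $\pi$, the data of task $i$, the seed and the transcript changes by $o(1)$ in TV distance when the true model is replaced by $\mathbb P^{E^{i,R}}$.*

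The last lemma compares $G_i$ with $I_i$. In it, and in the proof of part (b), we relabel the columns so that $\pi_j=j$. Write $G_E(T)=\sum_kG_k(T\cap E_k)$ for $T\subseteq\mathbb N_r$. For $F\subseteq\mathbb N_d\setminus\mathbb N_r$ with $|T|+|F|\le r_0$, put
$$N(F\mid T)=\sum_k\big[G_k((T\cap E_k)\cup F)-G_k(T\cap E_k)\big].$$

**Lemma 3.** *Let Assumption 2 hold and fix $\eta\in(0,1/2)$. For large $d$, the following hold under the true model for every profile $E$.*

*(a) $\mathbb E\,e^{(1-\eta)N(F\mid T)}\le(2/\sqrt\eta)^{m|F|}$.*

*(b) Let $T\subseteq T'\subseteq\mathbb N_r$, $h\ge\max(1,|T'\setminus T|)$ and $\Delta=J_E(T')-J_E(T)$. Then*
$$\Pr\big(|G_E(T')-G_E(T)-\Delta|>\eta\Delta+\eta hL\big)\le d^{-\eta^2h/40}.$$

### 5.1 Proof of Theorem 2(a)

By Lemma 2, we may work under $\mathbb P^{E^{i,R}}$. For a fixed seed, the output list is a function of the data with at most $2^{d^{\varepsilon/4}}$ values. Lemma 1 with slack zero lets us pass to the profile $E^{i,R}\cap K_i^{(R)}$. Under that profile, the data are independent of the locations $\pi_j$ with $j\notin K_i^{(R)}$. The list contains one of them with probability at most $d^{\varepsilon/5}/\lfloor d/r\rfloor=o(1)$.

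Apply this to the $s=\lfloor d^{\varepsilon/5}\rfloor$ entries of $\hat{\mathbf w}_i$ that are largest in magnitude. Let $t$ be the smallest of these magnitudes. At least $s-r$ listed features are irrelevant. When the list misses all the locations above,
$$\|\hat{\mathbf w}_i-\bar{\mathbf w}_i\|^2\ge\sum_{j\notin K_i^{(R)}}\Big[(|v_{ji}|-t)_+^2+\frac{s-r}{r}t^2\Big]\ge\Big(1-\frac rs\Big)\mathcal E_i^{(R)}.$$
The last step minimizes each bracket over $t$. ∎

### 5.2 Proof of Theorem 2(b)

By Theorem 1, we may stop after at most $2r_0+1$ stages. We first allow exact real numbers, and prove by induction that $A_k^{(\ell)}\cap\mathbb N_r=D_k^{(\ell)}$ for all $k$.

Fix $i$ and $\ell$. Write $E=E^{i,\ell}$, $J=J_E$, $K=K_i^{(\ell)}$, $D=D_i^{(\ell+1)}$ and $\psi(T)=G_E(T)-p_0|T|$. The induction hypothesis and the monotonicity of $G_k$ give
$$\Psi_i^{(\ell)}(T)=\psi(T),\qquad\Psi_i^{(\ell)}(T\cup F)\le\psi(T)+N(F\mid T)-p_0|F|. \tag{2}$$

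*Relevant features.* Take $\eta=\varepsilon/16$. For $T\ne K$, let $u=|T\setminus K|$, $w=|K\setminus T|$ and $h=u+w$. Apply Lemma 3(b) to the pairs $(K,K\cup T)$ and $(T,K\cup T)$. There are at most $r^h$ sets $T$ for each $h$. All these bounds therefore hold together with probability at least $1-d^{-\eta^2/50}$.

The set $K$ is a maximizer at both prices $(1\pm\varepsilon)L$. With supermodularity and the definition of $D$, this gives
$$
\begin{aligned}
J(K\cup T)-J(K)&\le(1-\varepsilon)Lu-b\,\mathbf 1\{T\not\subseteq D\},\\
J(K\cup T)-J(T)&\ge J(K)-J(K\cap T)\ge(1+\varepsilon)Lw.
\end{aligned}
$$
Subtracting the two empirical gains yields
$$
\begin{aligned}
\psi(T)-\psi(K)&\le-b\,\mathbf 1\{T\not\subseteq D\}-\tfrac{3\varepsilon}2Lu-\tfrac\varepsilon2Lw+4\eta hL\\
&\le-b\,\mathbf 1\{T\not\subseteq D\}-\varepsilon hL/4.
\end{aligned}\tag{3}
$$

Suppose $\ell<R$ and $j\in D\setminus K$. By regularity, $j$ belongs to a near-maximizer $T$ at price $(1+\varepsilon)L$. By supermodularity, we may take $T\supseteq K$. Then $(1+\varepsilon)Lu-b\le J(T)-J(K)\le Lu$, so
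$$\psi(T)-\psi(K)\ge(1+\varepsilon)Lu-b-2\eta Lu-p_0u\ge-b. \tag{4}$$

*Irrelevant features.* Consider
$$Z=\sum_{(T,F)\ne(K,\emptyset)}d^{-\varepsilon|T\triangle K|/8}\,e^{(1-\eta)(N(F\mid T)-p_0|F|)}.$$
Lemma 3(a) and $m=o(L)$ give
$$\mathbb EZ\le(1+d^{-\varepsilon/8})^r(1+d^{-1-\varepsilon/4})^d-1\le d^{-\varepsilon/9}.$$
Hence $Z<1$ except with probability $d^{-\varepsilon/9}$. In that case, (2) and (3) imply
$$\sum_{S\ne K}\exp\Big((1-\eta)\big[\Psi_i^{(\ell)}(S)-\Psi_i^{(\ell)}(K)+b\,\mathbf 1\{S\cap\mathbb N_r\not\subseteq D\}\big]\Big)<1.$$
This has three consequences:

- $K$ is the unique maximizer of $\Psi_i^{(\ell)}$.
- No near-maximizer contains a relevant feature outside $D$.
- There are at most $1+e^b$ near-maximizers, so $|A_i^{(\ell+1)}|\le2r_0e^b$.

Together with (4), they complete the induction. There are $d^{o(1)}$ pairs $(i,\ell)$, so the total failure probability tends to zero.

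Least squares on the fixed set $K=K_i^{(R)}$ has squared error $\mathcal E_i^{(R)}$ outside $K$. Its expected squared error inside $K$ is $(1+\mathcal E_i^{(R)})|K|/(n_i-|K|-1)$. This proves the error formula.

*Rounding.* Before starting, each task replaces every entry $x$ of its data by $d^{-5}(\lfloor d^5x\rfloor+U)$. The variables $U$ are independent, uniform on $[0,1]$ and read from the shared seed. This averages the joint density $f$ over grid cells, changing it in $L^1$ by at most $d^{-5}\sum_t\|\partial_tf\|_1$. There are $d^{1+o(1)}$ coordinates, and $\|\partial_tf\|_1\le1+d$, so the change is $o(1)$. The preceding analysis thus applies to the new data.

With probability tending to one, all entries have magnitude at most $d^2$. Each can then be posted exactly with $O(L)$ bits, for a total of $e^bd^{o(1)}$. A task that would exceed these bounds posts nothing. ∎

## 6 Two Hierarchies of Stages

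The lower bounds in this section use the random locations of Theorem 2(a). They therefore also hold in the worst case over locations.

### 6.1 Partially Shared Features

We run MSMTFL with the square-root loss $\|\mathbf y_i-X_i\mathbf w_i\|/\sqrt{n_i}$ of Belloni et al. (2011). After the last exchange, each task solves its weighted problem once more and refits least squares on the resulting support.

**Theorem 3.** *For every $R\ge1$ and $\gamma\in(0,1)$, there is a fixed matrix $V$ with entries in $\{0,1\}$ such that the following hold with $n_i=n=\lceil100\ln d\rceil$.*

*(a) MSMTFL with $\lambda=1/5$, $\theta=1/2$ and $R$ exchanges uses $O(\ln d)$ bits. Every task has squared error $O_P(1/n)$.*

*(b) For every $(R-1)$-stage protocol with at most $d^\gamma$ bits, some task has squared error at least $(1-o(1))\|\bar{\mathbf w}_i\|^2\ge1$ with probability tending to one.*

All the data can be posted with $d^{1+o(1)}$ bits. Saving one stage therefore costs nearly as much as pooling them.

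**Proof.** Put $\varepsilon=(1-\gamma)/3$. Choose a constant $q\ge24$ with $\frac n2\ln(q+2)\le\varepsilon L(q+1)$ for large $d$. Arrange the features in $R+1$ layers of size $q$, and create one task for each feature. That task uses its own feature and all features of the preceding layer, if there is one. Let $F_\ell$ be the union of the first $\ell$ layers.

(b) Take $p=(1-\varepsilon)L$ and $b=\gamma L$. Suppose $D_k^{(\ell)}\subseteq F_\ell$ for all $k$.

For a task in layer at most $\ell+1$, removing from $T$ a feature outside $F_{\ell+1}$ raises $\Phi_i^{(\ell)}$ by $p>b$. Hence $D_i^{(\ell+1)}\subseteq F_{\ell+1}$.

A task in a later layer uses no feature of $F_\ell$. Convexity gives $I_i(T)\le\varepsilon L|T\setminus F_\ell|$. If $T\not\subseteq F_\ell$, replacing $T$ by $T\cap F_\ell$ therefore gains at least $(1-2\varepsilon)L>b$. Hence $D_i^{(\ell+1)}\subseteq F_\ell$.

By induction, a task in layer $R+1$ has $K_i^{(R-1)}\subseteq D_i^{(R)}\subseteq F_{R-1}$. This set misses its support, and Theorem 2(a) applies.

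(a) We use a primal-dual witness (Wainwright, 2009). Suppose the unpenalized rows in the $\ell$-th convex problem are exactly $F_{\ell-1}$. Restrict each task to these columns, adding its own feature if it lies in layer $\ell$.

The normalized Gram matrix of the relevant columns and the noise tends to the identity. In layer $\ell$, the added coefficient thus tends to the minimizer of $\sqrt{1+(1-w)^2}+\lambda|w|$. This minimizer is $1-\lambda/\sqrt{1-\lambda^2}>3/4$. In earlier layers, each task's coefficient on its own feature tends to one.

Let $\mathbf z$ be the residual of a restricted solution. For an excluded relevant column $\mathbf x$,
$$\frac{|\mathbf x^T\mathbf z|}{\sqrt n\,\|\mathbf z\|}\le\frac1{\sqrt{q+2}}+o_P(1).$$
The irrelevant columns are independent of $\mathbf z$, so their largest ratio is at most $\sqrt{2L/n}+o_P(1)$. Both limits are strictly below $1/5$. With probability tending to one, the restricted solution is therefore the unique unrestricted solution.

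The row norms then exceed $3/4$ on $F_\ell$ and vanish elsewhere, which continues the induction. Posting at most $r$ coefficients per task, rounded to precision $1/(10m)$, preserves every comparison with $\theta$ and costs $O(L)$ bits. In problem $R+1$, each selected support contains the task's true support and only relevant columns. Refitting gives the stated error. ∎

### 6.2 Identically Distributed Tasks

When all tasks have the same coefficients, the model is ordinary distributed sparse regression.

**Theorem 4.** *Fix $m\ge2$, $r\ge2$ and $\gamma\in(0,1)$. There are $\mathbf v\in\mathbb R^r$ and $\nu>0$ with the following property. Give every task the coefficients $\mathbf v$ and $\lceil\nu\ln d\rceil$ samples, and for $R\ge1$ put*
$$\beta_R=\frac\gamma r\Big\lceil\frac rR\Big\rceil.$$
*If $\beta>\beta_R$, some $R$-stage protocol with $d^\beta$ bits lets every task recover the support with probability tending to one. If $\beta<\beta_R$, each task's probability of recovering it tends to zero under every such protocol.*

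Taking $r=R_0!$ gives the cost $d^{\gamma/R+o(1)}$ for every $R\le R_0$ on a single problem.

**Proof.** We use geometrically decaying coefficients, as in sparse superposition codes (Joseph and Barron, 2014). Put $\delta=\gamma/r<1/2$. For a large constant $a$, let
$$v_j^2=(a-1)a^{r-j},\qquad\nu=2(1-\delta)/\ln a.$$
Then $1+\sum_{j>s}v_j^2=a^{r-s}$. Thus $I_i(\mathbb N_s)=cs$, where $c=\frac n2\ln a=(1-\delta+o(1))L$.

Consider slacks $b=\beta'L$ with $\beta'\le(1+\gamma)/2$ and $\beta'/\delta$ not an integer. Let $p=(1\pm\varepsilon)L$ with $\varepsilon$ sufficiently small. Suppose every task has disclosed $\mathbb N_u$.

Let $\mathbb N_s$ be the longest prefix contained in $T$. If $T\ne\mathbb N_s$, then feature $s+1$ is missing from $T$, and
$$\Phi_i(T)\le\Phi_i(\mathbb N_s)-p+mc\,\frac{\ln(a/(a-1))}{\ln a}<\Phi_i(\mathbb N_s)-b.$$
The last inequality holds once $a$ is large in terms of $m$ and $\gamma$. So only prefixes can be near-maximizers. On prefixes,
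$$\Phi_i(\mathbb N_s)=(m-1)c\min(s,u)-(p-c)s.$$
Since $c<p<mc$, the maximizer is $\mathbb N_u$. The longest near-maximizer has $\lfloor b/(p-c)\rfloor=\lfloor\beta'/\delta\rfloor$ further features, unless it reaches $r$. The problem is therefore $\varepsilon$-regular, and
$$|K_i^{(R)}|=\min\big(r,\;R\lfloor\beta'/\delta\rfloor\big).$$
This equals $r$ exactly when $\beta'>\beta_R$. Choose $\beta'$ strictly between $\beta$ and $\beta_R$, close to $\beta_R$, and apply Theorem 2. ∎

## 7 Conclusions

Recursion (1) describes what Gaussian sparse regression tasks can learn from one another, stage by stage and at every communication exponent. The stages of MSMTFL can be necessary for informational reasons: on some sharing patterns, no choice of penalty or optimizer removes even one of them without nearly pooling the data.

The matching upper bound assumes $\varepsilon$-regularity and $m=o(\ln d)$. Algorithm 1 also searches over subsets, so it runs in polynomial time only for bounded $r_0$. Finding the corresponding law for polynomial-time tasks with growing sparsity, and for correlated designs, remains open.

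## Appendix

### A. Proofs of Lemmas 1 to 3

We use one Gaussian identity twice. Let $a,a'$ be jointly standard normal with squared correlation $1-\rho^2$. A determinant calculation gives
$$\mathbb E\exp\Big(\tfrac t2\big(e^{-z/2}a^2-e^{z/2}a'^2\big)\Big)=\big(1+2t\sinh(z/2)-t^2\rho^2\big)^{-1/2} \tag{5}$$
for $t\ge0$ such that the expression in parentheses is positive.

Given $T\subseteq T'$, let $a$ and $a'$ be the standardized population residuals of one response of task $k$ after removing the features in $T\cap E_k$ and $T'\cap E_k$. They form such a pair, and its parameter $\rho_k$ satisfies
$$\Delta_k:=I_k(T'\cap E_k)-I_k(T\cap E_k)=-\tfrac{n_k}2\ln(1-\rho_k^2). \tag{6}$$

#### A.1 Proof of Lemma 1

The plan is to prove concentration strong enough for a union bound over all messages. This idea comes from strong soft covering (Cuff, 2016).

Put $J=J_E$, $K=\mathcal N_0(\Phi_E)$, $C=D\setminus K$, $U=\mathbb N_r\setminus D$ and $d'=\lfloor d/r\rfloor\ge d/(2r)$. We may assume $U\ne\emptyset$. For $T\subseteq C\cup U$,
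$$\Delta_T:=J(K\cup T)-J(K)\le p|T|-b\,\mathbf 1\{T\cap U\ne\emptyset\}. \tag{7}$$
Since $\Delta_T\ge0$, it follows that $b\le p$.

*Conditioning.* For $t\in\mathbb N_d$, let $x_t$ stack column $t$ of all the designs. Let $\mathbb Q$ make the locations, designs and responses independent, with their true marginal laws. Let $\Lambda_T$ be the density of $\mathbb P^{E\cap T}$ with respect to $\mathbb Q$. It depends only on the responses and $(x_{\pi_j})_{j\in T}$. Integrating out $x_{\pi_j}$ turns $\Lambda_T$ into $\Lambda_{T\setminus\{j\}}$.

Condition on the responses, on $\pi_K$, and on all columns outside the blocks of $C\cup U$. These variables have the same law under $\mathbb P^E$ and $\mathbb P^{E\cap D}$. Put $\lambda_T=\Lambda_{K\cup T}/\Lambda_K$. The remaining variables have conditional densities $\lambda_{C\cup U}$ and $\lambda_C$ under the two models.

From now on, $\pi$ ranges over the remaining locations. Expectations use $\mathbb Q$ for the remaining variables and the common law for the conditioned ones.

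*Truncation.* Under $\mathbb P^E$, the variable $\ln\lambda_T-\Delta_T$ is a sum over observations of independent terms $(a^2-a'^2)/2$. For $0\le t\le1$, equations (5) and (6) give the moment generating function
$$\prod_k(1-t^2\rho_k^2)^{-n_k/2}\le\prod_k(1-\rho_k^2)^{-t^2n_k/2}=e^{t^2\Delta_T}.$$
Set $H_T=e^{\Delta_T}d^{\varepsilon|T|/2}$. Taking $t=\varepsilon/4$ and using $\Delta_T\le|T|L$ gives $\mathbb P^E(\lambda_T>H_T)\le d^{-\varepsilon^2|T|/16}$. Define
$$g=\lambda_{C\cup U}\,\mathbf 1\{\lambda_T\le H_T\text{ for all }T\subseteq C\cup U\}.$$
A union bound shows that $1-\mathbb Eg\le2rd^{-\varepsilon^2/16}$.

Let $g_T$ be $g$ with the columns outside $T$ integrated out. Then $g_T\le\lambda_T\mathbf 1\{\lambda_T\le H_T\}$. If $\pi$ and $\pi'$ agree exactly on $T$, it follows that
$$\mathbb E\,g(x_\pi)g(x_{\pi'})=\mathbb Eg_T^2\le H_T. \tag{8}$$

*Reduction to a lower tail.* Given the conditioning, an event about $(\pi,M)$ assigns a set $\mathcal S_\tau$ of locations to each message $\tau$. Put
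$$Y_\pi=d'^{\,-|C\cup U|}g(x_\pi),\qquad Z_\tau=\sum_{\pi\in\mathcal S_\tau}Y_\pi.$$
Let $\mathbb E_U$ integrate only over the columns in the blocks of $U$. The event has probability at least $\mathbb EZ_M$ under $\mathbb P^E$. Since $g_C\le\lambda_C$, its probability under $\mathbb P^{E\cap D}$ is at most $\mathbb E\mu_M+1-\mathbb Eg$, where $\mu_\tau=\mathbb E_UZ_\tau$. It remains to bound $\mathbb E\max_\tau(\mu_\tau-Z_\tau)$.

Write $\pi\approx\pi'$ if they agree in some coordinate of $U$, including the case $\pi=\pi'$. Put
$$\mu=\sum_\pi\mathbb E_UY_\pi,\qquad\Gamma=\sum_{\pi\approx\pi'}\mathbb E_UY_\pi Y_{\pi'}.$$
The fraction of pairs that agree exactly on $T$ is at most $d'^{\,-|T|}$. By (7) and (8),
$$\mathbb E\Gamma\le e^{-b}\sum_{T\ne\emptyset}(2rd^{-\varepsilon/2})^{|T|}\le4r^2e^{-b}d^{-\varepsilon/2},\qquad\mathbb E\mu^2\le\sum_{T\subseteq C}d'^{\,-|T|}H_T\le2.$$
The value $\mathbb E_UY_{\pi'}$ does not depend on $\pi'_U$. Hence $\sum_{\pi'\approx\pi}\mathbb E_UY_{\pi'}\le r\mu/d'$ for every $\pi$.

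Take $t=e^bd^{3\varepsilon/8}$. Since $e^b\le d^{1-\varepsilon}$, the event $\mu\le d^{\varepsilon/2}$ implies $tr\mu/d'\le1/2$ for large $d$. On this event, (9) in Appendix B gives $\ln\mathbb E_Ue^{t(\mu_\tau-Z_\tau)}\le2t^2\Gamma$ for each $\tau$. Jensen's inequality then gives
$$\mathbb E_U\max_\tau(\mu_\tau-Z_\tau)\le B/t+2t\Gamma.$$
Off this event, the maximum is at most $\mu\le d^{-\varepsilon/2}\mu^2$. The TV distance is therefore at most
$$2rd^{-\varepsilon^2/16}+d^{-\varepsilon/8}+8r^2d^{-\varepsilon/8}+2d^{-\varepsilon/2}\le d^{-\varepsilon^2/20}.\qquad∎$$

#### A.2 Proof of Lemma 2

Fix the seed, since all bounds below are uniform in it. We use the standard product form of transcript probabilities.

For a transcript $\tau$, consider the data sets that make task $k$ post its first $\ell$ messages in $\tau$ when shown the preceding messages in $\tau$. Given $\pi$, let $f_k^\ell$ be the probability of this set in the true model. Let $g_k^\ell$ be its probability when $E_k=D_k^{(\ell)}$. Both equal one for $\ell=0$.

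Given $\pi$, the tasks are independent. The messages of the first $\ell-1$ stages, together with task $k$'s message in stage $\ell$, therefore have the following probabilities:

| Model | Probability given $\pi$ |
|---|---|
| True model | $f_k^\ell\prod_{k'\ne k}f_{k'}^{\ell-1}$ |
| $\mathbb H_{k,\ell}=\mathbb P^{E^{k,\ell-1}}$ | $f_k^\ell\prod_{k'\ne k}g_{k'}^{\ell-1}$ |
| $\mathbb H'_{k,\ell}=\mathbb P^{E^{k,\ell-1}\cap D_k^{(\ell)}}$ | $g_k^\ell\prod_{k'\ne k}g_{k'}^{\ell-1}$ |

The last row uses $D_{k'}^{(\ell-1)}\subseteq D_k^{(\ell)}$ from Theorem 1. Put $\eta=d^{-\varepsilon^2/40}$. By Lemma 1, the laws of $(\pi,\tau)$ under the last two models are within TV distance $\eta^2$.

Call task $k$ *bad* at stage $\ell$ if $f_k^\ell>(1+\eta)g_k^\ell$. Let $\mathcal A_{k,\ell}$ be the event that it is bad for the first time at stage $\ell$. The table gives
$$\mathbb H_{k,\ell}(\mathcal A_{k,\ell})\le\frac{1+\eta}\eta\big(\mathbb H_{k,\ell}-\mathbb H'_{k,\ell}\big)(\mathcal A_{k,\ell}).$$
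For fixed $k$, these events are disjoint. By Theorem 1, at most $2r+2$ distinct pairs $(\mathbb H_{k,\ell},\mathbb H'_{k,\ell})$ occur. Grouping equal pairs yields
$$\sum_\ell\mathbb H_{k,\ell}(\mathcal A_{k,\ell})\le(2r+2)(1+\eta)\eta.$$

If no task is bad at stage $\ell-1$, the first row of the table is at most $(1+\eta)^{m-1}$ times the second. Consider the earliest stage at which any task is bad. The true probability that such a stage exists is then at most
$$m(2r+2)(1+\eta)^m\eta=o(1).$$

Finally, given $\pi$ and the data of task $i$, a transcript consistent with those data has true probability $\prod_{k\ne i}f_k^R$. Its probability under $\mathbb P^{E^{i,R}}$ is $\prod_{k\ne i}g_k^R$. Outside the bad events, the first is at most $(1+\eta)^m=1+o(1)$ times the second. This proves the TV bound. ∎

#### A.3 Proof of Lemma 3

(a) Suppose a regression has a residual space of dimension $N$. Adding an independent Gaussian column multiplies its RSS by a $\mathrm{Beta}(A,1/2)$ variable, independent of the past, where $A=(N-1)/2$.

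Put $u=(1-\eta)n_k/2$. Since $r_0=o(n_k)$, we have $A-u\ge\eta n_k/4\ge1/2$ for large $d$. The moment of order $-u$ of the Beta variable is
$$\frac{\Gamma(A-u)\,\Gamma(A+1/2)}{\Gamma(A-u+1/2)\,\Gamma(A)}\le\sqrt{\frac{2A}{A-u}}\le\frac2{\sqrt\eta}.$$
Here $\Gamma$ is the gamma function, and we used $\sqrt{x/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$ for $x\ge1/2$. Multiplying over columns and tasks proves (a).

(b) In task $k$, project off the columns in $T\cap E_k$. This leaves a space of dimension $N\ge n_k/2$. The two standardized residuals become vectors $\mathbf a,\mathbf a'\in\mathbb R^N$ whose coordinates are independent pairs as in (5) and (6). The vector $\mathbf a'$ is independent of the added columns. Consequently,
$$G_k(T'\cap E_k)-G_k(T\cap E_k)=\Delta_k+\tfrac{n_k}2Z_k+N_k,\qquad Z_k=\ln\frac{\|\mathbf a\|^2}{\|\mathbf a'\|^2}.$$
Here $N_k\ge0$ is the gain from regressing $\mathbf a'$ on at most $h$ independent columns. The calculation in (a) gives
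$$\Pr\Big(\sum_kN_k>\eta hL/4\Big)\le(2/\sqrt\eta)^{mh}d^{-\eta h/8}.$$

If $\rho_k=0$, then $Z_k=0$. Otherwise, apply (5) with $t=\sinh(z/2)/\rho_k^2$. By symmetry,
$$\Pr(|Z_k|>z)\le2\big(1+\sinh^2(z/2)/\rho_k^2\big)^{-N/2}.$$
For $z\ge\eta\rho_k^2$, the logarithm of the expression in parentheses is at least $\eta z/5$. Indeed, it is at least $\ln(1+\eta z/4)$ when $z\le1$, and at least $2\ln\cosh(z/2)\ge z/5$ when $z\ge1$.

Let $\xi_k=(\frac{n_k}2|Z_k|-\eta\Delta_k)_+$. Since $\Delta_k\ge n_k\rho_k^2/2$, taking $z=\eta\rho_k^2+2x/n_k$ gives $\Pr(\xi_k>x)\le2e^{-\eta x/10}$. Thus $\mathbb Ee^{\eta\xi_k/20}\le3$. Independence across tasks yields
$$\Pr\Big(\sum_k\xi_k>3\eta hL/4\Big)\le3^md^{-3\eta^2h/80}.$$
Because $m=o(L)$, the two failure probabilities sum to at most $d^{-\eta^2h/40}$ for large $d$. ∎

### B. A Lemma from Janson (1998)

A graph on a finite family of random variables is a *dependency graph* if any two disjoint subfamilies with no edge between them are independent. Write $\alpha\sim\alpha'$ for adjacency. The following is Janson's form of Suen's inequality.

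**Lemma 4.** *Let $\{I_\alpha\}$ be indicators with a dependency graph, and put $\kappa=\max_\alpha\sum_{\alpha'\sim\alpha}\mathbb EI_{\alpha'}$. Then*
$$\Pr\Big(\sum_\alpha I_\alpha=0\Big)\le\exp\Big(-\sum_\alpha\mathbb EI_\alpha+\tfrac12e^{2\kappa}\sum_\alpha\sum_{\alpha'\sim\alpha}\mathbb EI_\alpha I_{\alpha'}\Big).$$

Now let $Y_\alpha\ge0$ have a dependency graph. Put $Z=\sum_\alpha Y_\alpha$ and $\kappa_0=\max_\alpha\sum_{\alpha'\sim\alpha}\mathbb EY_{\alpha'}$. Apply Lemma 4 to $I_\alpha=\mathbf 1\{e_\alpha\le tY_\alpha\}$, where the $e_\alpha$ are independent standard exponential variables. Its left side becomes $\mathbb Ee^{-tZ}$. The inequalities $x-x^2/2\le1-e^{-x}\le x$ give the form used in A.1:
$$\ln\mathbb Ee^{t(\mathbb EZ-Z)}\le\frac{t^2}2e^{2t\kappa_0}\Big(\sum_\alpha\mathbb EY_\alpha^2+\sum_\alpha\sum_{\alpha'\sim\alpha}\mathbb EY_\alpha Y_{\alpha'}\Big). \tag{9}$$
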